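# A Cramér–Wold Theorem for Conditional Hazards: Ignorable Censoring Along Functional Indices Under a Thin-Shell Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when right censoring stays ignorable along all linear indices of a functional covariate. The covariate has an exponential moment and is dominated by an infinite-dimensional law whose scores satisfy a thin-shell condition and a density bound. All infinite-dimensional Gaussian and log-concave laws qualify. For such covariates, a non-constant regression function and the law of the covariate are both determined by the regressions on the indices in any ball of the prediction seminorm. When lifetime and censoring are independent given the curve, censoring is therefore ignorable throughout such a ball if and only if, at almost every time of follow-up, either the hazard or the censoring survival function is free of the curve. These results have counterexamples in every finite dimension. Under further assumptions we show that almost every index is biased, and we bound the largest bias from below.

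*Keywords:* Censored data; Conditional hazard function; Conditional independence; Cramér–Wold theorem; Functional variable; Single functional index

*Mathematics Subject Classification:* Primary 62N01; Secondary 62R10, 62G05, 60E10

## 1. Introduction

The hazard rate of a lifetime $X$ given a curve $Z$ is often estimated after replacing the curve by a projection $\langle Z,\theta\rangle$. The direction is unknown, so the estimator has to be computed along many directions. With censored data this raises a question that comes before any rate of convergence. The censoring time $C$ is assumed independent of $X$ given the whole curve, whereas the estimator needs censoring to be ignorable given the projection.

Bouchentouf, Hamel, Rabhi and Soltani [2] state uniform convergence in $\theta$ for a censored kernel hazard estimator. Their hypothesis (H9) is independence given $Z$, but their formulas (5) and (29) use independence given $\langle Z,\theta\rangle$. We ask for which models this passage can be justified in all directions.

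For the covariates of Section 2.2, which include infinite-dimensional Gaussian and log-concave curves, it can be justified only in the obvious cases. In particular, for such covariates,
$$X\perp C\mid\langle Z,\theta\rangle\ \text{ for all }\theta\quad\Longleftrightarrow\quad X\perp(C,Z)\ \text{ or }\ C\perp(X,Z).$$
This comes from a uniqueness theorem. If $X$ depends on $Z$ at all, its conditional laws given the projections determine the joint law of $(X,Z)$, including the law of $Z$. Both statements are false in finite dimension, even for Gaussian vectors of arbitrarily large dimension.

The proof uses the fact that a small change of a functional index can imitate the addition of independent Gaussian noise. The projected regressions then satisfy a parabolic equation, whose drift reveals the law of the covariate.

Section 2 reviews earlier work and sets out the hypotheses. Section 3 gives the uniqueness theorem for non-censored data (3.1) and the characterization for censored data (3.2). Section 4 treats random indices, the size of the bias, and counterexamples. The technical lemmas are proved in Section 5.

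## 2. Setting the Problem

### 2.1 *Bibliographic context*

Several sufficient conditions allow covariates to be reduced under censoring. Li, Wang and Chen [11] reduce dimension jointly for the lifetime and the censoring time. Zeng [15] conditions on two indices, one of which must be correctly specified. Lopez, Patilea and Van Keilegom [12] impose an index structure on the censoring. Ding, Kosorok and Zeng [7] show that profile likelihood methods can be biased in the single-index hazards model.

For the parallel problem of confounding, D'Amour and Franks [5] describe a family of valid linear scores in Gaussian models. Dichotomies resembling ours are classical for contingency tables when arbitrary poolings of categories are allowed; see Ducharme and Lepage [8]. Here only linear reductions are allowed.

The closest uniqueness result is the sharp Cramér–Wold theorem of Cuesta-Albertos, Fraiman and Ransford [3], extended in [4] to regression under a fixed covariate law. Those results concern linear identities between projected measures. A conditional hazard is a ratio of two projected measures, and censoring alters both. Our identity is therefore bilinear, and we know of no earlier solution of it.

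The approximate normality of typical projections is due to Sudakov [13] and to Diaconis and Freedman [6]; see also von Weizsäcker [14]. Lemma 3.2 is a version for densities, proved by the Fourier averaging argument of Kaufman [9]. The parabolic equation (9) is the usual equation of a Doob transform.

### 2.2 *The functional explanatory variable*

Let $\mathcal H$ be a separable real Hilbert space, and fix $m\ge1$. An *index* is an element $\theta=(\theta_1,\dots,\theta_m)$ of $\mathcal H^m$, and $\langle z,\theta\rangle\in\mathbb R^m$ is the vector of inner products. The single-index case is $m=1$.

Let $Q$ be a centered probability measure on $\mathcal H$ with finite second moment. Define the prediction seminorm by
$$\|\theta\|_Q^2=\int|\langle z,\theta\rangle|^2\,Q(dz).$$
A *$Q$-ball* is a set $\{\theta:\|\theta-\theta^\circ\|_Q<\delta\}$ with $\delta>0$. We use the following hypotheses.

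**(H1)** There are scores $\xi_j(z)=\langle z,v_j\rangle$, $j\ge1$, with $v_j\in\mathcal H$, that are orthonormal in $L^2(Q)$ and satisfy $N^{-1}\sum_{j\le N}\xi_j^2\to1$ in $Q$-probability.

**(H2)** Under $Q$, the successive disjoint blocks of $m+1$ scores have Lebesgue densities bounded by a common constant.

**(H3)** The law of $Z$ is absolutely continuous with respect to $Q$, and $\mathbb Ee^{\varepsilon\|Z\|}<\infty$ for some $\varepsilon>0$.

Usually $Q$ is the law of $Z$, centered beforehand. The thin-shell condition (H1) and the bound (H2) hold for independent scores with uniformly bounded densities and fourth moments.

All three hypotheses hold for every centered log-concave law that is not carried by a finite-dimensional subspace, Gaussian laws included. Indeed, $|\xi|/\sqrt N\to1$ in probability for isotropic log-concave vectors $\xi\in\mathbb R^N$ [10]. Isotropic log-concave densities are uniformly bounded in each fixed dimension, and the norm has an exponential moment [1]. Taking Wiener measure for $Q$ also covers diffusions started at zero with bounded drift and unit volatility.

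For a finite signed measure $\mu$ on $\mathcal H$, let $\mu_\theta$ be its image under $z\mapsto\langle z,\theta\rangle$. We use the same symbol for a density of this image. For positive definite $\Sigma$, let $\gamma_\Sigma$ be the $N(0,\Sigma)$ density and put
$$\mu_{\theta,\Sigma}(u)=\int\gamma_\Sigma(u-\langle z,\theta\rangle)\,\mu(dz).$$
This function is jointly continuous in $(\theta,\Sigma,u)$.

### 2.3 *Regression along an index in the non-censored case*

A *pair* $(P,r)$ consists of a probability measure $P$ on $\mathcal H$ and a measurable real function $r$ such that
$$\int(1+|r|)e^{\varepsilon\|z\|}\,dP<\infty\quad\text{for some }\varepsilon>0.$$
Its regression along $\theta$ is $\mathbb E_P(r\mid\langle z,\theta\rangle=u)$.

Two pairs $(P,r)$ and $(P',r')$ *agree along $\theta$* if their regressions coincide for $(P_\theta\wedge P'_\theta)$-almost every $u$. Write $\nu=rP$ and $\nu'=r'P'$. In terms of densities with respect to any common dominating measure, agreement means
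$$\nu_\theta\,P'_\theta=\nu'_\theta\,P_\theta\quad\text{almost everywhere.}\tag{1}$$

The pairs are *trivially related* if one of the following holds:

- $P=P'$ and $r=r'$ almost surely;
- there is a constant $c$ such that $r=c$ $P$-almost surely and $r'=c$ $P'$-almost surely.

Trivially related pairs agree along every index.

### 2.4 *Hazards along an index in the censored case*

We observe $T=\min(X,C)$, $\Delta=1_{\{X\le C\}}$ and $Z$. Fix an interval $I\subset[0,\infty)$ on which $\mathbb P(T\ge t)>0$, and assume:

**(H4)** Given $Z=z$, the lifetime $X$ has a jointly measurable density $f(t|z)$.

Let $\varphi(t|z)\le f(t|z)$ be the conditional subdensity of $T$ on $\{\Delta=1\}$. Put
$$S(t|z)=\mathbb P(X\ge t\mid Z=z),\qquad \bar L(t|z)=\mathbb P(T\ge t\mid Z=z).$$
The true hazard given the curve is $h(t|z)=f/S$, and the observable hazard is $h^\#(t|z)=\varphi/\bar L$. With $U=\langle Z,\theta\rangle$, their counterparts along an index are
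$$h(\theta,t,u)=\frac{\mathbb E[f(t|Z)\mid U=u]}{\mathbb E[S(t|Z)\mid U=u]},\qquad
h^\#(\theta,t,u)=\frac{\mathbb E[\varphi(t|Z)\mid U=u]}{\mathbb E[\bar L(t|Z)\mid U=u]}.\tag{2}$$

The censored estimator of [2] divides a kernel estimator of the numerator of $h^\#$ by one of its denominator. Whenever these two are consistent, the ratio converges to $h^\#$. Its intended target is $h$.

We call $\theta$ *valid* if $h^\#(\theta,t,U)=h(\theta,t,U)$ for almost every $t\in I$, almost surely on the event that the denominator of $h^\#$ is positive. This is our meaning of ignorable censoring along $\theta$. It holds whenever $X\perp C\mid U$.

Independence of $X$ and $C$ given $Z$ is assumed only where stated. In that case $\varphi=fS_1$ and $\bar L=SS_1$, where $S_1(t|z)=\mathbb P(C\ge t\mid Z=z)$.

## 3. Uniqueness from the Regressions on Indices

### 3.1 *Case of non-censored data*

**Theorem 3.1.** *Under (H1)–(H2), every $Q$-ball contains a countable set $B_0$ with the following property. Any two pairs with $P,P'\ll Q$ that agree along every index of $B_0$ are trivially related.*

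**Proof.** We pass from (1) to the smoothed identity
$$\nu_{\theta,\Sigma}\,P'_{\theta,\Sigma}=\nu'_{\theta,\Sigma}\,P_{\theta,\Sigma}\quad\text{on }\mathbb R^m,\tag{3}$$
and then solve (3).

Given $(\theta,\Sigma)$ and independent standard normal vectors $G_1,\dots,G_N\in\mathbb R^m$, define a random index $\theta^N\in\mathcal H^m$ by
$$\langle z,\theta^N\rangle=\langle z,\theta\rangle+N^{-1/2}\sum_{j\le N}\xi_j(z)\,\Sigma^{1/2}G_j.\tag{4}$$
For independent $W,W'$ of law $Q$, put
$$R^2=\frac1N\sum_{j\le N}\xi_j(W)^2,\qquad D^2=\frac1N\sum_{j\le N}\big(\xi_j(W)-\xi_j(W')\big)^2,$$
$$\eta_N=\mathbb E\big|D^{-m}-2^{-m/2}\big|+2\,\mathbb E\big|(1+R^2)^{-m/2}-2^{-m/2}\big|.$$
Limits in $N$ are taken along multiples of $m+1$.

**Lemma 3.2.** *(a) Suppose that $\xi_1,\dots,\xi_N$ are orthonormal and $\eta_N<\infty$. If $\mu=\psi Q$ with $\psi$ bounded, then $\mu_{\theta^N}$ almost surely has a Lebesgue density, and*
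$$\mathbb E\|\mu_{\theta^N}-\mu_{\theta,\Sigma}\|_{L^2}^2\le\frac{\|\psi\|_\infty^2\,\eta_N}{(2\pi)^{m/2}(\det\Sigma)^{1/2}}.\tag{5}$$

*(b) Assume (H1)–(H2). Let $E$ be a set of indices such that the outer probability of $\{\theta^N\in E\}$ does not tend to zero. Then $E$ contains a sequence $\theta^{(k)}$ with $\|\theta^{(k)}-\theta\|_Q^2\le2\operatorname{tr}\Sigma$ and the following property. Any two pairs with $P,P'\ll Q$ that agree along every $\theta^{(k)}$ satisfy (3).*

Throughout, $\Pi$ denotes an arbitrary centered Gaussian measure with full support on $\mathcal H$. "Almost every $(\theta,\Sigma)$" refers to $\Pi^{\otimes m}$ times Lebesgue measure on the positive definite matrices.

**Lemma 3.3.** *On any separable Hilbert space, of finite or infinite dimension, two pairs that are not trivially related violate (3) for almost every $(\theta,\Sigma)$.*

Now let the ball have center $\theta^\circ$ and radius $\delta$. The set
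$$\mathcal O=\{(\theta,\Sigma):\ \|\theta-\theta^\circ\|_Q+(2\operatorname{tr}\Sigma)^{1/2}<\delta\}$$
is nonempty, and it is open when $\mathcal H^m$ carries its Hilbert norm. Apply Lemma 3.2(b), with $E=\mathcal H^m$, at each point of a countable dense subset of $\mathcal O$. Let $B_0$ be the union of the resulting sequences. It lies in the ball.

Pairs that agree along $B_0$ satisfy (3) on this dense subset, and hence on $\mathcal O$ by continuity. Since $\mathcal O$ has positive measure, Lemma 3.3 shows that they are trivially related. ∎

**Corollary 3.4.** *Assume (H1)–(H2). Let $X,X'$ be real random variables whose covariates $Z,Z'$ satisfy (H3). Suppose that, for every $\theta$ in a $Q$-ball, the law of $X$ given $\langle Z,\theta\rangle=u$ equals that of $X'$ given $\langle Z',\theta\rangle=u$, almost everywhere for the minimum of the two index laws. If $X$ is not independent of $Z$, then $(X,Z)$ and $(X',Z')$ have the same law.*

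**Proof.** Let $P,P'$ be the laws of $Z,Z'$. For a Borel set $A$, apply Theorem 3.1 with $r(z)=\mathbb P(X\in A\mid Z=z)$ and $r'(z)=\mathbb P(X'\in A\mid Z'=z)$. For some $A$ the function $r$ is not constant, which forces $P=P'$. For every $A$, either trivial relation then gives $r=r'$ almost surely. ∎

### 3.2 *Case of censored data*

**Theorem 3.5.** *Under (H1)–(H4), the following are equivalent.*

*(i) Every index in some $Q$-ball is valid.*

*(ii) Every index is valid.*

*(iii) For almost every $t\in I$, we have $h^\#(t|Z)=h(t|Z)$ almost surely on $\{\bar L(t|Z)>0\}$, and at least one of*
$$h(t|Z),\qquad \mathbb P(C\ge t\mid X\ge t,Z)$$
*is almost surely constant on $\{S(t|Z)>0\}$.*

*If $X\perp C\mid Z$, condition (iii) says that, for almost every $t\in I$, either $h(t|Z)$ or $S_1(t|Z)$ is almost surely constant on $\{S(t|Z)>0\}$.*

**Proof.** Let $P_t$ be the law of $Z$ given $X\ge t$, and $P'_t$ its law given $T\ge t$. Consider
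$$\big(P_t,\ h(t|\cdot)\big)\qquad\text{and}\qquad\big(P'_t,\ h^\#(t|\cdot)\big).\tag{6}$$
By Fubini's theorem, the following hold for almost every $t$. Almost surely $f$ vanishes where $S$ does, and $\varphi$ vanishes where $\bar L$ does. Also $\mathbb E[f(t|Z)e^{\varepsilon\|Z\|}]<\infty$.

For such $t$, (6) defines two pairs dominated by $Q$. Their regressions along $\theta$ are the two hazards in (2). Moreover $P'_t\ll P_t$, with density proportional to
$$\bar L(t|z)/S(t|z)=\mathbb P(C\ge t\mid X\ge t,Z=z).$$
Thus (iii) says exactly that the pairs (6) are trivially related for almost every $t$. This gives (iii)⇒(ii), and (ii)⇒(i) is immediate.

Assume (i), and take $B_0$ from Theorem 3.1. Since $B_0$ is countable, outside one null set of times the pairs (6) agree along all its indices. Theorem 3.1 gives (iii). ∎

When (iii) fails, invalid indices therefore occur arbitrarily close, in the prediction seminorm, to any given index. The next result is the corresponding statement for conditional independence.

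**Theorem 3.6.** *Assume (H1)–(H3), and let $X,C$ be arbitrary random elements. Then $X\perp C\mid\langle Z,\theta\rangle$ for every $\theta$ in some $Q$-ball if and only if $X\perp(C,Z)$ or $C\perp(X,Z)$.*

**Proof.** Sufficiency is clear. For necessity, take $A\in\sigma(X)$ and $B\in\sigma(C)$ with $\mathbb P(B)>0$. Let $P$ be the law of $Z$, with $r=\mathbb P(A\mid Z)$. Let $P'$ be the law of $Z$ given $B$, with $r'=\mathbb P(A\mid B,Z)$.

These pairs agree along the ball, so they are trivially related. In both trivial cases
$$\mathbb P(A\cap B\mid Z)=\mathbb P(A\mid Z)\,\mathbb P(B\mid Z),$$
and one of $A,B$ is independent of $Z$.

Hence $X\perp C\mid Z$. Furthermore, if some $A$ depends on $Z$, then no $B$ does. So $X\perp Z$ or $C\perp Z$, and the conclusion follows. ∎

The same theorem applies to confounding, with $X$ a potential outcome and $C$ a treatment.

## 4. Extent and Size of the Bias

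### 4.1 *Random indices*

**Theorem 4.1.** *Assume (H1)–(H4), and suppose that condition (iii) of Theorem 3.5 fails. For almost every $(\theta,\Sigma)$, the outer probability that the index $\theta^N$ in (4) is valid tends to zero.*

**Proof.** The pairs (6) fail to be trivially related on a set $I'\subset I$ of positive measure. By Lemma 3.3 and Fubini's theorem, for almost every $(\theta,\Sigma)$ they violate (3) at almost every $t\in I'$.

Fix such a point. If the probability did not tend to zero, Lemma 3.2(b) would apply with $E$ the set of valid indices. It would give (3) for almost every $t\in I$, a contradiction. ∎

For Gaussian index models, no limit is needed.

**Theorem 4.2.** *Let $m=1$, and let $Z$ be centered Gaussian with covariance of infinite rank. Suppose that $(X,C)\perp Z\mid V$, where $V=(\langle Z,b_1\rangle,\dots,\langle Z,b_\ell\rangle)$ is standard normal. Assume (H4), and suppose that (iii) fails.*

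*(a) The valid indices lie in a $\Pi$-null set.*

*(b) If $\ell=1$ and $\langle Z,w\rangle$ is not a multiple of $V$, then $b_1+yw$ is valid for at most countably many real $y$.*

**Proof.** Write $\langle Z,\theta\rangle=\alpha(\theta)\cdot V+\zeta$, where $\zeta\sim N(0,\tau(\theta))$ is independent of $(V,X,C)$. The map $\alpha$ is continuous and linear, and $\tau$ is a continuous nonnegative quadratic form. Together they map $\mathcal H$ onto $\mathbb R^\ell\times[0,\infty)$.

**Lemma 4.3.** *There is a real-analytic function $F\not\equiv0$ on $\mathbb R^\ell\times(0,\infty)$ such that $F(\alpha(\theta),\tau(\theta))=0$ for every valid $\theta$ with $\tau(\theta)>0$. If $\ell=1$, it can be chosen with $F(1,\cdot)\not\equiv0$.*

(a) Put $\Phi(\theta)=F(\alpha(\theta),\tau(\theta))$. The Cameron–Martin space of $\Pi$ is dense, so it contains a point $\theta^*$ with $\tau(\theta^*)>0$ and $\Phi(\theta^*)\ne0$. The space $\mathcal H_0=\{\tau=0\}+\mathbb R\theta^*$ is closed and proper, hence $\Pi$-null.

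Validity is unchanged by nonzero scaling. So the valid indices outside $\mathcal H_0$ lie in the Borel set
$$E=\{\theta\notin\mathcal H_0:\ \Phi(c\theta)=0\text{ for all }c\ne0\}.$$
For $\theta\notin\mathcal H_0$, we have $\tau(\theta^*+y\theta)>0$ for all real $y$. The function $y\mapsto\Phi(\theta^*+y\theta)$ is thus analytic on $\mathbb R$. It is nonzero at $0$, so it has countably many zeros.

Consequently $E$ meets every line parallel to $\theta^*$ in a countable set. The conditional laws of $\Pi$ on these lines are nondegenerate Gaussian laws, so $\Pi(E)=0$.

(b) Suppose that $b_1+yw$ is valid, with $y\neq0$ and $1+y\alpha(w)\ne0$. By scaling, $F(1,\cdot)$ vanishes at
$$y^2\tau(w)/(1+y\alpha(w))^2.$$
This expression takes each value at most twice, and $F(1,\cdot)$ has countably many zeros. ∎

**Remark 4.4.** If $X\perp C\mid Z$ and the lifetime follows a single-index model, its true index is valid. Results at that index are unaffected by ours. The uniform statement [2, Theorem 4.5], however, needs validity on the whole index set. In the model of part (b), this fails for every index set containing a nondegenerate segment of the line $b_1+\mathbb Rw$, even a compact one.

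### 4.2 *A lower bound for the uniform bias*

The following bound also applies in finite dimension. Let $m=1$, let $Z$ have law $Q$, and fix $t$. For a constant $K\ge1$ and a multiple $N$ of $3$, assume:

**(A1)** There are $N$ orthonormal scores with $\operatorname{Var}(N^{-1}\sum_{j\le N}\xi_j^2)\le K/N$. Their successive disjoint triples have densities bounded by $K$.

**(A2)** $\mathbb E\exp(\langle Z,\theta\rangle^2/K)\le2$ whenever $\|\theta\|_Q\le1$.

**(A3)** $X\perp C\mid Z$, and $S(t|z)\ge1/K$, $h(t|z)\le K$, $S_1(t|z)>0$ for all $z$.

A subscript $t$ denotes expectation or covariance under $P_t$, the law of $Z$ given $X\ge t$. Put
$$\rho_X=\sup_{\|\theta\|_Q\le1}\big|\operatorname{Cov}_t(h(t|Z),\langle Z,\theta\rangle)\big|,\qquad
\rho_C=\sup_{\|\theta\|_Q\le1}\big|\operatorname{Cov}_t(S_1(t|Z),\langle Z,\theta\rangle)\big|.$$

**Theorem 4.5.** *Under (A1)–(A3), there are $c_1,c_2>0$, depending only on $K$, such that*
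$$\sup_{\theta\in\mathcal H}\mathbb E_t\big|h^\#(\theta,t,\langle Z,\theta\rangle)-h(\theta,t,\langle Z,\theta\rangle)\big|\ \ge\ c_1(\rho_X\rho_C)^2-c_2N^{-1/5}.$$

**Proof.** Denote the left side by $\beta$. Put
$$a=\frac{h(t|Z)-\mathbb E_th(t|Z)}K,\qquad b=S_1(t|Z)-\mathbb E_tS_1(t|Z),$$
so that $|a|,|b|\le1$. For any $U=\langle Z,\theta\rangle$, formula (2) gives
$$h^\#(\theta,t,U)-h(\theta,t,U)=\frac{K\operatorname{Cov}_t(a,b\mid U)}{\mathbb E_t(S_1\mid U)}.$$
Hence
$$\mathbb E_t|\operatorname{Cov}_t(a,b\mid U)|\le\beta.\tag{7}$$

In the Hilbert completion for $\|\cdot\|_Q$, the two covariance functionals are represented by vectors of lengths $\rho_X$ and $\rho_C$. We may assume both are nonzero. After a change of sign, their angle is at most $\pi/2$. The product of the functionals at the unit bisector is then at least $\rho_X\rho_C/2$.

By approximation we can fix $\theta\in\mathcal H$, with $\|\theta\|_Q\le1$, for which
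$$\kappa=|\operatorname{Cov}_t(a,U)\operatorname{Cov}_t(b,U)|\ge\frac{\rho_X\rho_C}{3K}.$$
Also $\kappa\le K$, because $dP_t/dQ\le K$. With $\zeta$ an independent standard normal variable, define
$$J(y)=\mathbb E_t\big[\mathbb E_t(a\mid yU+\zeta)\,\mathbb E_t(b\mid yU+\zeta)\big].$$

**Lemma 4.6.** *For $0\le y\le y_0$, where $y_0>0$ and the implied constants depend only on $K$,*
$$|J(y)|\le2\beta+O(N^{-1/5})\qquad\text{and}\qquad|J(y)|=\kappa y^2+O(y^4).$$

Take $y^2=c\kappa$, with $c>0$ small enough in terms of $K$. Then $|J(y)|\ge c\kappa^2/2$, and the theorem follows. ∎

### 4.3 *Limits of the hypotheses*

**Proposition 4.7.** *Let $m=1$. In each case below there is a model satisfying (H4) and $X\perp C\mid Z$, in which $h(t|Z)$ and $S_1(t|Z)$ are non-constant for every $t>0$, and yet $X\perp C\mid\langle Z,\theta\rangle$ for the stated indices.*

*(a) $Z$ is uniform on the unit ball of $\mathbb R^d$, $d\ge1$, and $\theta$ is arbitrary.*

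*(b) $Z$ is standard normal in $\mathbb R^d$, with $d\ge3$ odd, and $\theta$ is arbitrary.*

*(c) $Z$ is a suitable mixture of four infinite-dimensional centered Gaussian laws, and $\theta$ is any index with $\operatorname{Var}\langle Z,\theta\rangle>0$.*

*(d) $Z$ is Gaussian with full support in $\mathcal H$, and $\theta$ ranges over a nonempty cone that is open for the Hilbert norm.*

**Proof.** Choose non-constant functions $p,q$ of $Z$ with values in $[0,1]$. Given $Z$, let $X$ be exponential with rate $2$ with probability $p$, and with rate $1$ otherwise. Generate $C$ independently in the same way, using $q$.

For $t>0$, $h(t|Z)$ is strictly monotone in $p$, and $S_1(t|Z)$ is strictly monotone in $q$. Given $U=\langle Z,\theta\rangle$, the joint law of $(X,C)$ differs from the product of its marginals by $\operatorname{Cov}(p,q\mid U)$ times a fixed signed measure. It suffices to make this covariance vanish.

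(a) Take $p=(1+z_1)/2$ and $q=|z|^2$. By reflection symmetry, $\mathbb E(Z\mid U,|Z|)$ is the orthogonal projection of $Z$ on $\mathbb R\theta$. So $\mathbb E(p\mid U,q)$ depends on $U$ alone.

(b) Take $p=1/2+\chi(|z|^2)$, where $\chi\not\equiv0$ is smooth, supported in $[1,2]$, and bounded in absolute value by $1/2$. Require
$$\int\chi(s)s^ke^{-s/2}\,ds=0\quad\text{for }k=0,\dots,\tfrac{d-3}2\text{ and for }k=\tfrac d2-1.$$
Let $q$ be supported in the unit ball, so that $\chi(|z|^2)q(z)=0$. For $|\theta|=1$ and $|u|\le1$, the quantity $\mathbb E(\chi(|Z|^2)\mid U=u)$ is proportional to
$$\int\chi(s)(s-u^2)^{(d-3)/2}e^{-s/2}\,ds=0.$$
For $|u|>1$ we have $\mathbb E(q\mid U=u)=0$. The covariance vanishes in both ranges. The last moment condition handles $\theta=0$.

(c) Let $W$ be centered Gaussian of infinite rank. Independently draw $(p,q)\in\{0,1\}^2$ with probabilities proportional to $\lambda^{-1/2}$, where $\lambda=1+p+2q$. Put $Z=W/\sqrt\lambda$.

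The strong law for the squared scores recovers $\lambda$ from $Z$, so $p$ and $q$ are functions of $Z$. If $\operatorname{Var}\langle W,\theta\rangle=1$, their conditional probabilities given $U=u$ are proportional to $e^{-(1+p+2q)u^2/2}$. This factorizes.

(d) Fix a unit vector $e$. Let $p$ and $q$ be supported in the Hilbert balls of radius $1$ centered at $2e$ and $-2e$ respectively. If $\langle e,\theta\rangle>\|\theta\|/2$, then $U$ is positive on the first ball and negative on the second. Both $pq$ and $\mathbb E(p\mid U)\mathbb E(q\mid U)$ vanish. ∎

Cases (a) and (b) show that Theorems 3.5 and 3.6 need infinite dimension. They do the same for Theorem 3.1 and Corollary 3.4: conditioning on $C>1$ changes the law of $Z$ but no law of $X$ given an index.

Case (c) satisfies (H2)–(H4), so (H1) cannot be omitted. Case (d) shows that $Q$-balls cannot be replaced by Hilbert balls, and that Theorem 4.2(a) does not extend to arbitrary dependence on $Z$.

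## 5. Proofs of Technical Lemmas

**Proof of Lemma 3.2.**

(a) For $s\in\mathbb R^m$, put $\omega=s^\top\Sigma s$. Let $R'$ be defined like $R$, with $W'$ in place of $W$. Averaging over the $G_j$ gives
$$\mathbb E\big|\widehat{\mu_{\theta^N}}(s)-\widehat{\mu_{\theta,\Sigma}}(s)\big|^2=\mathbb E\big[\psi(W)\psi(W')e^{is\cdot\langle W-W',\theta\rangle}M(s)\big],$$
where
$$M(s)=\big(e^{-\omega D^2/2}-e^{-\omega}\big)-\big(e^{-\omega(1+R^2)/2}-e^{-\omega}\big)-\big(e^{-\omega(1+R'^2)/2}-e^{-\omega}\big).$$
For $x>0$, the difference $e^{-\omega x/2}-e^{-\omega}$ has constant sign in $s$. Therefore
$$\int_{\mathbb R^m}\big|e^{-\omega x/2}-e^{-\omega}\big|\,ds=\frac{(2\pi)^{m/2}}{(\det\Sigma)^{1/2}}\,\big|x^{-m/2}-2^{-m/2}\big|.\tag{8}$$
Apply (8) to the three terms of $M$. It follows that $\widehat{\mu_{\theta^N}}$ is almost surely square integrable, so that $\mu_{\theta^N}$ has a density. Plancherel's formula gives (5).

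(b) We first show that $\eta_N\to0$. By (H1), $R^2\to1$ in probability. By orthonormality, $N^{-1}\sum_{j\le N}\xi_j(W)\xi_j(W')$ has second moment $1/N$. Hence $D^2\to2$ in probability.

Let $Y_k\in\mathbb R^{m+1}$ be the difference between the $k$th blocks of scores of $W$ and $W'$. By (H2), the $Y_k$ have uniformly bounded densities, so
$$\sup_k\mathbb E|Y_k|^{-m-1/2}<\infty.$$
Since $(m+1)D^2$ is the average of the $|Y_k|^2$, convexity gives $\sup_N\mathbb ED^{-m-1/2}<\infty$. Thus $D^{-m}$ is uniformly integrable, and $\eta_N\to0$.

Next, by orthonormality and the law of large numbers,
$$\|\theta^N-\theta\|_Q^2=\frac1N\sum_{j\le N}|\Sigma^{1/2}G_j|^2\longrightarrow\operatorname{tr}\Sigma\quad\text{in probability.}$$

Choose bounded functions $\psi_1=1,\psi_2,\dots$ that are dense in $L^1(Q)$, and fix $k$. By (5), with probability tending to one, $\|\theta^N-\theta\|_Q^2\le2\operatorname{tr}\Sigma$ and
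$$\|(\psi_lQ)_{\theta^N}-(\psi_lQ)_{\theta,\Sigma}\|_{L^2}\le1/k\quad\text{for all }l\le k.$$
For some $N$, this event meets $\{\theta^N\in E\}$. Let $\theta^{(k)}$ be a value of $\theta^N$ on the intersection.

Since $Q_{\theta^{(k)}}$ has a Lebesgue density, so does $\mu_{\theta^{(k)}}$ for every finite signed $\mu\ll Q$. Projection and Gaussian convolution are contractions in total variation. Approximating $d\mu/dQ$ by the $\psi_l$ therefore gives
$$\mu_{\theta^{(k)}}\longrightarrow\mu_{\theta,\Sigma}\quad\text{in }L^1_{\rm loc}(\mathbb R^m)\quad\text{for every such }\mu.$$

Given two pairs, pass to a subsequence along which the four densities in (1) converge almost everywhere. This yields (3) almost everywhere, and then everywhere by continuity. ∎

**Proof of Lemma 3.3.** Fix $\theta$, and suppose that (3) holds for a set of matrices $\Sigma$ of positive measure. For fixed $u$, both sides are real-analytic in $\Sigma$, because the Gaussian kernel stays uniformly bounded under small complex perturbations of $\Sigma$. The positive definite cone is connected, so (3) holds for all $\Sigma$.

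The functions $p_1=P_{\theta,\Sigma}$ and $p_2=P'_{\theta,\Sigma}$ are strictly positive. By (3), we may define
$$g=\frac{\nu_{\theta,\Sigma}}{p_1}=\frac{\nu'_{\theta,\Sigma}}{p_2}.$$
Fix $\Sigma_0$ and $e\in\mathbb R^m$, and let $\Sigma=\Sigma_0+\tau ee^\top$ for $\tau$ near zero. Each of the four smoothed measures solves $\partial_\tau=\frac12\partial_e^2$, where $\partial_e$ is the directional derivative in $u$. Applying this to $gp_i$ and to $p_i$ gives
$$\partial_\tau g=\tfrac12\partial_e^2g+(\partial_e\log p_i)\,\partial_eg,\qquad i=1,2.\tag{9}$$
Subtracting the two equations at $\tau=0$, we obtain
$$\partial_eg(u)\cdot\partial_e\log(p_1/p_2)(u)=0\quad\text{for all }u,e\in\mathbb R^m.$$
Both factors are real-analytic in $(u,e)$, so one of them vanishes identically.

If the first does, $g$ is constant at $\Sigma_0$, and integration shows that the constant is $c=\nu(\mathcal H)$. Gaussian convolution is injective, so
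$$(\nu-cP)_\theta=(\nu'-cP')_\theta=0.\tag{10}$$
If the second does, then $p_1=p_2$, since both are probability densities. Injectivity and (3) then give
$$(P-P')_\theta=(\nu-\nu')_\theta=0.\tag{11}$$
The constant $c$ does not depend on $\theta$.

We now use the following theorem of [3]. Let two probability measures on $\mathcal H$ have equal projections on a set of directions of positive $\Pi$-measure. If the moments $m_k$ of the norm under one of them are finite and satisfy $\sum_km_k^{-1/k}=\infty$, then the measures are equal.

An exponential moment implies this moment condition. Hence a nonzero finite signed measure $\mu$ whose total variation has an exponential moment satisfies $\mu_\theta\ne0$ for $\Pi^{\otimes m}$-almost every $\theta$. This is immediate if $\mu(\mathcal H)\ne0$. Otherwise, apply the theorem to the normalized positive and negative parts of $\mu$, using the first component of $\theta$.

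The pairs are not trivially related. So at least one of $\nu-cP$ and $\nu'-cP'$ is nonzero, and at least one of $P-P'$ and $\nu-\nu'$ is nonzero. Each of (10) and (11) therefore holds only on a null set of indices. The set of $(\theta,\Sigma)$ satisfying (3) is closed, and Fubini's theorem completes the proof. ∎

**Proof of Lemma 4.3.** The functions $f,S,\varphi,\bar L$ depend on $Z$ only through $V$. For each such function $\psi$, put
$$\psi_{\alpha,\tau}(t,u)=\mathbb E[\psi(t|V)\gamma_\tau(u-\alpha\cdot V)].$$
For a bounded interval $A\subset I$ and $u\in\mathbb R$, define
$$F_{A,u}(\alpha,\tau)=\int_A\big(\varphi_{\alpha,\tau}S_{\alpha,\tau}-f_{\alpha,\tau}\bar L_{\alpha,\tau}\big)(t,u)\,dt.$$
The integrand is continuous in $u$ for almost every $t$. By (2), an index with $\tau(\theta)>0$ is valid exactly when all the $F_{A,u}$ vanish at $(\alpha(\theta),\tau(\theta))$.

In a small complex neighborhood of any point of $\mathbb R^\ell\times(0,\infty)$, the quantity $|\gamma_\tau(u-\alpha\cdot v)|$ is at most a constant times $e^{|v|^2/4}$. Moreover $S,\bar L\le1$, and $f,\varphi$ have time integrals at most one. By domination, every $F_{A,u}$ is analytic.

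Suppose that all of them vanished identically. Then, for almost every $t$, the pairs (6), viewed on $\mathbb R^\ell$, would satisfy (3) for all rational $(\alpha,\tau)$. By continuity they would satisfy it for all $(\alpha,\tau)$. Lemma 3.3 would give (iii), contrary to assumption.

Finally, let $\ell=1$. If all the $F_{A,u}(1,\cdot)$ vanished identically, then by scaling every index with $\alpha\ne0$ and $\tau>0$ would be valid. By continuity all the $F_{A,u}$ would vanish identically, which we have just excluded. ∎

**Proof of Lemma 4.6.** All implied constants depend only on $K$.

*First estimate.* By (A1), $\mathbb E(D^2-2)^2=O(1/N)$. The convexity argument of Lemma 3.2, applied to triples, gives $\mathbb ED^{-2}=O(1)$. We have
$$|D^{-1}-2^{-1/2}|\le\frac{|D^2-2|}{2D},\qquad |(1+R^2)^{-1/2}-2^{-1/2}|\le|R^2-1|.$$
The Cauchy–Schwarz inequality thus yields $\eta_N=O(N^{-1/2})$.

Let $0\le y\le1$. Apply (5) at the index $y\theta$, with $\Sigma=1$, to the measures $P_t$, $aP_t$ and $bP_t$. Their densities with respect to $Q$ are bounded by $K$. By Markov's inequality there is an index $\theta'$, with $\|\theta'\|_Q\le3$, for which all three $L^2$ errors are $O(N^{-1/4})$.

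The $L^1$ errors on $[-M,M]$ are then $O(M^{1/2}N^{-1/4})$. Outside this interval they are $O(M^{-2})$, by Chebyshev's inequality. Taking $M=N^{1/10}$ makes the total $L^1$ errors $O(N^{-1/5})$.

The map $(x_0,x_1,x_2)\mapsto x_1x_2/x_0$, set to zero at the origin, is Lipschitz on the convex cone $|x_1|,|x_2|\le x_0$. With $U'=\langle Z,\theta'\rangle$, it follows that
$$J(y)=\mathbb E_t\big[\mathbb E_t(a\mid U')\,\mathbb E_t(b\mid U')\big]+O(N^{-1/5}).$$
By (7), $|J(y)-\mathbb E_t(ab)|\le\beta+O(N^{-1/5})$. This also holds at $y=0$, where $J(0)=0$. The first estimate follows.

*Second estimate.* Center $U$ under $P_t$, which does not change $J$. By (A2), $\mathbb E_t|U|^k\le K_1^k\sqrt{k!}$ for some $K_1$ depending only on $K$. For $\psi\in\{1,a,b\}$, put
$$n_\psi(x)=\mathbb E_t\big[\psi\,e^{yUx-y^2U^2/2}\big]=\sum_{k\ge0}\frac{y^k\,\mathbb E_t(\psi U^k)}{k!}\,\mathrm{He}_k(x),$$
where $\mathrm{He}_k$ are the Hermite polynomials. Then
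$$J(y)=\int\frac{n_an_b}{n_1}\,\gamma_1\,dx.$$

Gaussian hypercontractivity gives $\|\mathrm{He}_k\|_{L^4(\gamma_1)}\le3^{k/2}\sqrt{k!}$. For small $y$, the terms of degree at least two in each series therefore have total $L^4(\gamma_1)$ norm $O(y^2)$. Since $a$, $b$ and $U$ are centered, $n_a$ and $n_b$ are $O(y)$ in this norm, and $n_1-1$ is $O(y^2)$.

For small $y$, Jensen's inequality also gives $n_1\ge\exp(-y^2\mathbb E_tU^2/2)\ge1/2$. By Hölder's inequality and the orthogonality of the Hermite polynomials,
$$J(y)=\int n_an_b\,\gamma_1\,dx+O(y^4)=y^2\,\mathbb E_t(aU)\,\mathbb E_t(bU)+O(y^4).\qquad∎$$
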